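# Learning in an Unknown Haar Basis: Minimax Risk and Thresholding for Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary tree of partitions and the marginal measure of a regression problem determine an orthonormal Haar basis, which the learner does not know. We ask how much accuracy this ignorance costs. We assume that the regression function is bounded, the noise is sub-Gaussian, and the cells generate the σ-algebra. The marginal is arbitrary.

The Haar coefficients of a bounded function turn out to be Lipschitz functions of the measure, from the Hellinger distance to $\ell_2$. We deduce that, for every solid set of coefficients, the distribution-free minimax risk with $m$ samples is at most a constant times the sum of $1/m$ and the minimax risk in the Gaussian sequence model. Above the universal threshold, we determine the first-order risk of soft thresholding in the empirical basis for every non-constant regression function. On weak $\ell_p$ balls, $0<p<2$, and dyadic trees, an unknown marginal costs nothing even in the asymptotic minimax constant. Finally, for dyadic intervals, bounded responses and a large threshold constant, completing the selected cells to a tree gives a universally consistent estimator exactly when the diverging depth limit is $O(\log m)$.

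**Keywords:** distribution-free regression, unbalanced Haar wavelets, thresholding, minimax risk, Hellinger distance

## 1. Introduction

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be independent observations from a probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. Errors are measured in the norm $\|\cdot\|$ of $L_2(X,\rho_X)$. We fix $M,\sigma>0$ and work in the class $\mathcal P$ of all $\rho$ such that

$$|f_\rho|\le M,\qquad E\big(e^{\lambda(y-f_\rho(x))}\mid x\big)\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\mathbb R).\tag{1}$$

If $|y|\le M$, this holds with $\sigma=M$. No condition is placed on $\rho_X$.

Binev, Cohen, Dahmen, DeVore and Temlyakov (2005) attach to each cell $I$ of a master tree the energy $\varepsilon_I^2$ gained by refining it. Their estimator thresholds the empirical energies down to a depth of order $\log m$, completes the selected cells to a tree, and fits constants on its leaves. It has risk $O((\log m/m)^{2s/(2s+1)})$ on $\mathcal B^s\cap\mathcal A^\gamma$. Here $\mathcal B^s$ is a class of adaptive approximation, and $\mathcal A^\gamma$ is a class of uniform approximation which controls the effect of the depth limit.

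For a binary tree, $\varepsilon_I$ is the modulus of a coefficient of $f_\rho$ in the Haar basis of $L_2(X,\rho_X)$ (Girardi and Sweldens, 1997). Binev et al. identify the dependence of such bases on the unknown $\rho_X$ as the main obstacle to wavelet thresholding, and their construction is designed to avoid it. This suggests a question that, to our knowledge, has not been studied: *how much is lost by not knowing the basis?* The benchmark is the Gaussian sequence model, in which every coefficient is observed with an independent error of variance $\sigma^2/m$.

The closest earlier work is that of Kohler (2003, 2008). He thresholds in bases orthonormal for the empirical measure and obtains distribution-free bounds in terms of approximation on partitions, up to logarithmic factors. Empirical Haar bases are also used by Delouille, Franke and von Sachs (2001). Luo, Horiguchi and Ma (2026) prove oracle bounds for soft thresholding in unbalanced Haar bases defined by empirical masses. Our question concerns the coefficients in the population basis.

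Kerkyacharian and Picard (2004, 2007) do use a population basis, obtained by warping wavelets on the line. In the second paper, the result for an unknown marginal assumes that the warped function has Hölder smoothness above $1/2$. Asymptotic equivalence with white noise (Brown et al., 2002) likewise requires smoothness, together with a regular design. Complexity regularization (Györfi et al., 2002, Chapter 12) handles all marginals, but it gives upper bounds for a chosen list of models, without sharp constants.

Under (1), and for the trees described in §2.1, we prove the following.

(i) The coefficient sequence of a bounded function is Lipschitz in the measure for the Hellinger distance. The constant does not depend on the tree.

(ii) For every prior class that is preserved when coefficients are decreased in modulus, the unknown basis costs at most a constant factor and an additive term of order $1/m$.

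(iii) Soft thresholding in the empirical basis needs neither tree completion nor a depth limit. It satisfies the oracle inequality of Donoho and Johnstone (1994) for the population coefficients, with leading factor arbitrarily close to $2\log m$. In particular, it attains the above rate on all of $\mathcal B^s$.

(iv) For dyadic trees, the asymptotic minimax constant on weak $\ell_p$ balls is the same for an arbitrary unknown marginal as for the known uniform one.

These results concern piecewise constants only. We make no claim for higher degrees, where general marginals cause further difficulties (Binev et al., 2007).

Section 2 states the results, and Sections 3–5 prove them. Section 6 returns to tree completion and determines which depth limits make it consistent.

## 2. The Setting and the Main Results

### 2.1 Partitions and Haar Coefficients

The master tree $\mathcal T$ has root $X$, and each cell $I$ is the disjoint union of two measurable children $I^+,I^-$. We assume that the cells generate the σ-algebra of $X$. An example is dyadic bisection of $[0,1)^d$, one coordinate at a time.

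For a finite measure $\mu$, write $[g]_I$ for the $\mu$-average of $g$ on $I$. If both children of $I$ have positive measure, put

$$w_I=\frac{\mu(I^+)\mu(I^-)}{\mu(I)},\qquad q_I=\frac{\mu(I^+)}{\mu(I)},\qquad \psi_I^\mu=\frac{\chi_{I^+}-q_I\chi_I}{\sqrt{w_I}},$$

$$\beta_I(g,\mu)=\int g\,\psi_I^\mu\,d\mu=\sqrt{w_I}\,\big([g]_{I^+}-[g]_{I^-}\big).$$

Otherwise put $\psi_I^\mu=0$ and $\beta_I(g,\mu)=0$. Note that $w_I$ lies between half the smaller of $\mu(I^\pm)$ and that smaller mass. When $\mu$ is a probability measure, martingale convergence shows that $1$ and the nonzero $\psi_I^\mu$ form an orthonormal basis of $L_2(\mu)$.

When no measure is indicated, it is $\rho_X$. We write $\rho_I=\rho_X(I)$, $c_I=[f_\rho]_I$ and $\beta_I=\beta_I(f_\rho,\rho_X)$. Hats refer to the empirical measure. Thus $\hat\rho_I=n_I/m$, where $n_I$ counts the $x_i$ in $I$, and $\hat c_I$ is the mean of the corresponding $y_i$, or $0$ if $n_I=0$. A cell is *active* if both of its children contain sample points. The empirical coefficients are

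$$\hat\beta_I=\frac1m\sum_{i=1}^m y_i\hat\psi_I(x_i),$$

which equals $\sqrt{\hat w_I}\,(\hat c_{I^+}-\hat c_{I^-})$ on active cells and $0$ on the others. For sequences, $\|\cdot\|$ is the $\ell_2(\mathcal T)$ norm and $\|\cdot\|_S$ is its restriction to $S\subset\mathcal T$.

A refinement into $a$ children can be carried out by $a-1$ binary splits. The energy $\varepsilon_I^2$ is then the sum of the $a-1$ squared coefficients. Membership of $f_\rho$ in $\mathcal B^s$ means that the smallest tree containing $\{I:\varepsilon_I\ge\eta\}$ has $O(\eta^{-p})$ nodes, where $p=(s+1/2)^{-1}$. It therefore implies that $\beta$ lies in some weak $\ell_p$ ball

$$\Theta_p(R)=\big\{\theta:\ \#\{I:|\theta_I|>\eta\}\le (R/\eta)^p\ \text{ for all }\eta>0\big\}.$$

Our starting point is deterministic. Let $h(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

**Theorem 1.** *If $|g|\le M$ and $\mu,\nu$ are probability measures on $X$, then*

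$$\|\beta(g,\mu)-\beta(g,\nu)\|\le 6M\,h(\mu,\nu).$$

As a consequence, every finite group of empirical coefficients has a tail of chi-square type, however small or unbalanced the cells are.

**Corollary 1.** *There is $c_0=c_0(M,\sigma)>0$ such that, for all $\rho\in\mathcal P$, all $m\ge1$ and all finite $S\subset\mathcal T$,*

$$E\exp\big(c_0m\|\hat\beta-\beta\|_S^2\big)\le e^{\#S}.\tag{2}$$

### 2.2 Priors on the Coefficients

A nonempty set $\Theta\subset\ell_2(\mathcal T)$ is *solid* if $\theta\in\Theta$ and $|\theta'_I|\le|\theta_I|$ for all $I$ imply $\theta'\in\Theta$. Examples are the coefficient sets of the seminorm balls of $\mathcal A^s$ and $\mathcal B^s$, Besov bodies, and sets of sequences supported in some member of a given family of patterns. Convexity is not required. Define

$$\mathcal R_m(\Theta)=\inf_{\tilde f}\ \sup\big\{E\|f_\rho-\tilde f\|^2:\ \rho\in\mathcal P,\ \beta(f_\rho,\rho_X)\in\Theta\big\},$$

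where the infimum is over all estimators. Let $\mathcal R_m(\Theta,\mu)$ be the same quantity with the supremum restricted to $\rho_X=\mu$, so that the basis is known. Let $\mathcal G_m(\Theta)$ be the minimax squared $\ell_2$ risk for estimating $\theta\in\Theta$ from the observations $\theta_I+\sigma m^{-1/2}Z_I$, with $Z_I$ independent standard normal variables.

**Theorem 2.** *There is $C=C(M,\sigma)$ such that, for every solid $\Theta$,*

$$\mathcal R_m(\Theta)\le C\big(\mathcal G_m(\Theta)+1/m\big).$$

*Suppose in addition that a probability measure $\mu$ gives positive mass to every cell and that $|\sum_I\theta_I\psi_I^\mu|\le M$ $\mu$-a.e. for all $\theta\in\Theta$. Then $\mathcal R_m(\Theta)+1/m$, $\mathcal R_m(\Theta,\mu)+1/m$ and $\mathcal G_m(\Theta)+1/m$ agree up to factors depending only on $M$ and $\sigma$.*

The estimator behind Theorem 2 depends on $\Theta$ and searches a net. We next give one that is universal and simple to compute.

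### 2.3 Thresholding without Tree Completion

Fix $\kappa>0$. Let $\tau_m=\kappa\sqrt{\log m/m}$ and $T_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$. Define

$$f_{\mathbf z}=\hat c_X+\sum_{I\text{ active}}T_{\tau_m}(\hat\beta_I)\,\hat\psi_I,\qquad\qquad \Phi_m=\sum_{I\in\mathcal T}\min(\beta_I^2,\tau_m^2).$$

**Theorem 3.** *(i) If $0<r\le1$ and $r<\kappa^2/(2\sigma^2)$, then for all $\rho\in\mathcal P$*

$$\Big|\big(E\|f_\rho-f_{\mathbf z}\|^2\big)^{1/2}-\Phi_m^{1/2}\Big|\le C\Big(\frac{\Phi_m}{\log m}+m^{-r}\Big)^{1/2},\tag{3}$$

*with $C=C(M,\sigma,\kappa,r)$.*

*(ii) For each $b>0$ there is $\kappa_0(b,M,\sigma)$ such that, for $\kappa\ge\kappa_0$ and all $\rho\in\mathcal P$,*

$$\operatorname{Prob}\big\{\|f_\rho-f_{\mathbf z}\|^2>C(\Phi_m+\tau_m^2)\big\}\le Cm^{-b},$$

*with $C=C(M,\sigma,\kappa,b)$.*

The constants do not depend on the tree or on the dimension of $X$. The admissible thresholds in (i) depend only on the noise level, and not on $M$.

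**Corollary 2.** *Let $\kappa^2>2\sigma^2$ and $\rho\in\mathcal P$. Then*

$$E\|f_\rho-f_{\mathbf z}\|^2\le\Big(\frac{\kappa^2}{\sigma^2}\log m+C\sqrt{\log m}\Big)\Big(\frac{\sigma^2}m+\sum_I\min\Big(\beta_I^2,\frac{\sigma^2}m\Big)\Big),\tag{4}$$

*with $C=C(M,\sigma,\kappa)$. The risk tends to zero, and it equals $(1+o(1))\Phi_m$ unless $f_\rho$ is a.e. constant. For $s>0$, it is $O((\log m/m)^{2s/(2s+1)})$ if and only if $\beta$ belongs to weak $\ell_p$, where $p=(s+1/2)^{-1}$.*

The last assertion is a distribution-free counterpart of the maximal space theorem of Cohen et al. (2001), with no auxiliary smoothness condition. Estimate (3) also yields exact minimax constants. For their analogue in the sequence model, see Johnstone (1994).

**Theorem 4.** *Suppose that a probability measure $\mu$ gives mass $2^{-j}$ to every cell of level $j$, as Lebesgue measure does for dyadic bisection. For fixed $0<p<2$ and $R>0$, as $m\to\infty$,*

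$$\mathcal R_m(\Theta_p(R))\ \sim\ \mathcal R_m(\Theta_p(R),\mu)\ \sim\ \frac{2}{2-p}\,R^p\Big(\frac{(2-p)\sigma^2\log m}{m}\Big)^{1-p/2}.$$

*Moreover, if $c<2$, no estimator satisfies (4) with first factor $c\log m$ for all large $m$ and all $\rho\in\mathcal P$ with marginal $\mu$.*

### 2.4 Remarks on Implementation

The active cells are the branching points of a tree with at most $m$ leaves, so there are at most $m-1$ of them. Besides the sample points, it suffices to store a count and a sum of responses for each child of an active cell. A new observation creates at most one active cell and changes the stored numbers only along its own path. The value $f_{\mathbf z}(x)$ is obtained by following the active cells that contain $x$, applying the current threshold on the way.

## 3. Proof of the Results on Coefficients and Priors

In this section, constants depend only on $M$ and $\sigma$ unless indicated, and $V=M^2+\sigma^2$. By Hoeffding's lemma, conditionally on $x\in J$, the variable $y-c_J$ is sub-Gaussian with variance proxy $V$. For any measurable set $J$ of positive mass,

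$$E(n_J^{-k};\,n_J\ge1)\le \frac{(k+1)!}{(m\rho_J)^{k}},\qquad \rho_J\,E(\hat c_J-c_J)^2\le \frac Cm.\tag{5}$$

The first bound follows from $n^{-k}\le(k+1)!/((n+1)\cdots(n+k))$ and the binomial theorem. The second follows from the first and from $\rho_Je^{-m\rho_J}\le1/m$.

For finite $S\subset\mathcal T$, let $\Lambda(S)$ be the partition generated by the children of the cells in $S$. Its atoms are determined by the smallest such child containing a point, if there is one. Hence $\#\Lambda(S)\le2\#S+1$. For every measure $\mu$, the functions $\psi_I^\mu$ with $I\in S$ are constant on these atoms.

We shall use the following case of the classical Carleson embedding theorem.

**Lemma 1.** *Let $\mu$ be a finite measure and $|g|\le M$. For $\varphi\in L_2(\mu)$ and finitely supported $(v_I)$,*

$$\sum_I\beta_I(g,\mu)^2[\varphi]_I^2\le4M^2\|\varphi\|_{L_2(\mu)}^2,\qquad \Big\|\sum_Iv_I\beta_I(g,\mu)\frac{\chi_I}{\mu(I)}\Big\|_{L_2(\mu)}^2\le4M^2\sum_Iv_I^2,$$

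*where null cells are omitted.*

**Proof.** Bessel's inequality gives $\sum_{K\subset I}\beta_K(g,\mu)^2\le M^2\mu(I)$. Apply this to the maximal cells with $[\varphi]_I^2>t$, which are disjoint. With $\varphi^*(x)=\sup_{I\ni x}|[\varphi]_I|$, we obtain

$$\sum_{I:\,[\varphi]_I^2>t}\beta_I(g,\mu)^2\le M^2\mu\{(\varphi^*)^2>t\}.$$

Integration in $t$ and Doob's inequality give the first bound. The second is its dual. ∎

**Proof of Theorem 1.** Let $a_0^2,a_1^2$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$, with $a_0,a_1\ge0$. Set $a_t=(1-t)a_0+ta_1$ and $d\mu_t=a_t^2\,d(\mu+\nu)$. For $0<t<1$ these finite measures have the same null sets, and

$$\frac d{dt}\,d\mu_t=\varphi\,d\mu_t,\qquad \varphi=\frac{2(a_1-a_0)}{a_t},\qquad\|\varphi\|_{L_2(\mu_t)}=2h(\mu,\nu).$$

Fix a cell $I$ whose children are not null for $\mu+\nu$; the other cells contribute nothing. Inner products and averages now refer to $\mu_t$. Write $\psi=\psi_I^{\mu_t}$ and $\beta_I(t)=\langle g,\psi\rangle$.

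The derivative $\dot\psi$ lies in the span of $\chi_I$ and $\psi$. Differentiating $\langle\psi,\chi_I\rangle=0$ and $\langle\psi,\psi\rangle=1$ gives

$$\dot\psi=-\langle\varphi,\psi\rangle\frac{\chi_I}{\mu_t(I)}-\frac12\langle\varphi,\psi^2\rangle\psi.$$

Evaluation on the two children shows that $\psi^2=\chi_I/\mu_t(I)+(1-2q_I)w_I^{-1/2}\psi$. Substituting both formulas in $\dot\beta_I=\langle g\varphi,\psi\rangle+\langle g,\dot\psi\rangle$, we find

$$\dot\beta_I=\langle g\varphi,\psi\rangle-\frac{[g]_{I^+}+[g]_{I^-}}2\,\langle\varphi,\psi\rangle-\frac12\,\beta_I(t)\,[\varphi]_I.$$

As a sequence in $I$, each of the three terms has norm at most $M\|\varphi\|_{L_2(\mu_t)}$. This follows from Bessel's inequality for the first two and from Lemma 1 for the third. Thus $\|\dot\beta\|\le6Mh(\mu,\nu)$.

Each $\beta_I(t)$ is continuous on $[0,1]$. Indeed, if the mass of a child tends to zero at an endpoint, then $|\beta_I(t)|\le2M\sqrt{w_I}\to0$. Integrating in $t$ on finite sets of cells proves the theorem. ∎

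**Proof of Corollary 1.** Condition on the atoms $Q_i\in\Lambda(S)$ that contain the points $x_i$. Let $\nu=\sum_Q\hat\rho_Q\,\rho_X(\cdot\mid Q)$, the sum being over occupied atoms. For $I\in S$ we have $\psi_I^\nu=\hat\psi_I$, so

$$\hat\beta_I=\beta_I(f_\rho,\nu)+m^{-1/2}\zeta_I,\qquad \zeta_I=m^{-1/2}\sum_i(y_i-c_{Q_i})\hat\psi_I(x_i).$$

The nonzero vectors $(m^{-1/2}\hat\psi_I(x_i))_{i\le m}$ are orthonormal. Hence $Ee^{\langle u,\zeta\rangle}\le e^{V|u|^2/2}$ for $u\in\mathbb R^S$. Integrating over a centered Gaussian $u$ with covariance $(2V)^{-1}\mathrm{Id}$ gives $Ee^{|\zeta|^2/(4V)}\le2^{\#S/2}$.

Next, $h(\nu,\rho_X)^2\le H:=\sum_Q\hat\rho_Q\log(\hat\rho_Q/\rho_Q)$. Theorem I.3 of Agrawal (2020) states that the empirical relative entropy of $m$ samples on $k$ points satisfies $Ee^{\lambda mH}\le(1-\lambda)^{-(k-1)}$ for $0\le\lambda<1$. Thus $Ee^{mH/2}\le2^{2\#S}$. By Theorem 1,

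$$m\|\hat\beta-\beta\|_S^2\le72M^2mH+2|\zeta|^2.$$

For small $c_0$, the Cauchy–Schwarz inequality bounds the left side of (2) by $2^{5\#S/4}\le e^{\#S}$. ∎

**Proof of Theorem 2.** We combine the testing method of Le Cam (1973) and Birgé (1983) with the use of hyperrectangles by Donoho, Liu and MacGibbon (1990). Let $(P_\theta)_{\theta\in\Theta}$ be any experiment whose Kullback–Leibler divergences satisfy

$$\mathrm{KL}(P_\theta,P_{\theta'})\le \frac{m\|\theta-\theta'\|^2}{2\sigma^2}.\tag{6}$$

Let $\epsilon^2$ be its minimax risk plus $1/m$, which we may assume finite. We show that $\mathcal R_m(\Theta)\le C\epsilon^2$.

*Effective supports.* Given $\theta\in\Theta$, put $t_I=\min(|\theta_I|,\sigma/(2\sqrt m))$ on a finite set of cells and $t_I=0$ elsewhere. All sequences $(\pm t_I)$ lie in $\Theta$. By (6) and Pinsker's inequality, changing one sign moves the law by at most $1/2$ in total variation. Assouad's lemma then gives $\sum t_I^2\le4\epsilon^2$. Consequently $S(\theta)=\{I:|\theta_I|>m^{-1/2}\}$ satisfies

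$$\#S(\theta)\le Cm\epsilon^2,\qquad\|\theta\|_{\mathcal T\setminus S(\theta)}\le C\epsilon.\tag{7}$$

*A net.* Let $K\ge1$ be a constant to be chosen. Suppose that $N$ points of $\Theta$ have mutual distances above $4K\epsilon$ and lie within distance $t$ of one of them. After division by $K$ they still lie in $\Theta$, and their mutual distances exceed $4\epsilon$. An estimator of risk at most $\epsilon^2$ identifies each rescaled point with probability at least $3/4$. Fano's inequality gives $\frac34\log N\le mt^2/(2\sigma^2K^2)+\log2$, whence

$$N\le3\exp\big(mt^2/(\sigma K)^2\big).\tag{8}$$

In particular, a maximal subset $\mathcal N$ of $\Theta\cap\{\|\theta\|\le M\}$ with this separation is finite.

*Selection.* Compute $\hat\beta$ from the first $\lceil m/2\rceil$ observations. For $\theta,\theta'\in\mathcal N$, say that $\theta$ *beats* $\theta'$ if

$$\|\hat\beta-\theta\|_S\le\|\hat\beta-\theta'\|_S,\qquad S=S(\theta)\cup S(\theta').$$

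Let $D(\theta')$ be the largest distance from $\theta'$ to a point that beats it, and let $\hat\theta$ minimize $D$. Choose $\theta^*\in\mathcal N$ within $4K\epsilon$ of the true sequence $\beta$. One of $\hat\theta,\theta^*$ beats the other, so $\|\hat\theta-\theta^*\|\le D(\theta^*)$.

If $\theta$ beats $\theta^*$, then (7) gives

$$\|\theta-\theta^*\|\le2\|\hat\beta-\theta^*\|_S+C\epsilon\le2\|\hat\beta-\beta\|_S+CK\epsilon.$$

Suppose that $\|\theta-\theta^*\|\ge t\ge C_1K\epsilon$, with $C_1$ large. Then this event forces $\|\hat\beta-\beta\|_S\ge t/4$. By (2) and (7), its probability is at most

$$\exp(Cm\epsilon^2-c_0mt^2/32)\le\exp(-c_0mt^2/64).$$

Choose $K$ so that $4/(\sigma K)^2\le c_0/128$. A union bound using (8) yields

$$\operatorname{Prob}\{t\le D(\theta^*)<2t\}\le3\exp(-c_0mt^2/128).$$

Summing over $t=2^kC_1K\epsilon$ and using $m\epsilon^2\ge1$, we obtain $E\|\hat\theta-\beta\|^2\le C\epsilon^2$.

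*Reconstruction.* Use the remaining observations to average the responses on each atom of $\Lambda(S(\hat\theta))$. The corresponding space of piecewise constants contains $1$ and the unknown functions $\psi_I$, $I\in S(\hat\theta)$. By (7), its distance to $f_\rho$ is at most $\|\hat\theta-\beta\|+C\epsilon$. By (5) and (7), the expected squared error of the averages is at most $C\epsilon^2$. Hence $\mathcal R_m(\Theta)\le C\epsilon^2$.

The sequence model satisfies (6), which proves the first assertion. Under the additional hypothesis, regression with marginal $\mu$, function $\sum\theta_I\psi_I^\mu$ and $N(0,\sigma^2)$ noise lies in $\mathcal P$ and also satisfies (6). Therefore

$$\mathcal R_m(\Theta,\mu)\le\mathcal R_m(\Theta)\le C(\mathcal R_m(\Theta,\mu)+1/m).$$

In this case $\Theta$ lies in the ball of radius $M$. The Gaussian observations satisfy (2), after decreasing $c_0$ if necessary. Applying the selection step to them gives $\mathcal G_m(\Theta)\le C(\mathcal R_m(\Theta,\mu)+1/m)$. ∎

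## 4. Proof of Theorem 3

Write $\tau=\tau_m$ and fix $\delta\in(0,1/2)$. Constants may now depend on $\kappa$ and $\delta$ as well. Put

$$S=\{I:|\beta_I|>\delta\tau/4\},\qquad\text{so that}\qquad\#S\le C\Phi_m/\tau^2.\tag{9}$$

The deterministic function $f^\tau=c_X+\sum_IT_\tau(\beta_I)\psi_I$ satisfies $\|f_\rho-f^\tau\|^2=\Phi_m$. We split $f_{\mathbf z}-f^\tau=e_1+e_2+e_3$, where

$$e_1=\hat c_X-c_X,\qquad e_2=\sum_{I\in S}\big(T_\tau(\hat\beta_I)\hat\psi_I-T_\tau(\beta_I)\psi_I\big),\qquad e_3=\sum_{I\notin S}T_\tau(\hat\beta_I)\hat\psi_I.$$

For the first term, $Ee_1^2\le V/m$ and $\operatorname{Prob}\{|e_1|>\tau\}\le2m^{-\kappa^2/(2V)}$. In $e_2$ we must account for the failure of the $\hat\psi_I$ to be orthogonal in $L_2(\rho_X)$. In $e_3$ we must sum over infinitely many cells. For the latter purpose, set

$$W_I=1+\rho_{I^+}/\hat\rho_{I^+}+\rho_{I^-}/\hat\rho_{I^-}$$

if $I$ is active, and $W_I=0$ otherwise.

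**Lemma 2.** *We have $E\|e_2\|^2\le C\#S/m$. If $\delta=1/4$ and $\kappa\ge\kappa_0(b,M,\sigma)$, then $\|e_2\|^2\le C\tau^2\#S$ with probability at least $1-Cm^{-b}$.*

**Lemma 3.** *Let $\Gamma=\sum_{I\notin S}W_I\,T_\tau(\hat\beta_I)^2$. Then $\|e_3\|^2\le\Gamma\log m$ and*

$$E\Gamma\le C(m^{-\alpha}\Phi_m+m^{-\alpha'}),\qquad\alpha=\frac{\delta^2\kappa^2}{8M^2},\quad\alpha'=\frac{(1-2\delta)^2\kappa^2}{2\sigma^2}.$$

We first deduce the theorem. For (i), choose $\delta$ so that $\alpha'>r$. The lemmas and (9) give

$$E\|f_{\mathbf z}-f^\tau\|^2\le C(\Phi_m/\log m+m^{-r}),$$

and (3) follows from the triangle inequality. For (ii), take $\delta=1/4$ and $\kappa$ large. Since $\Phi_m\le M^2$, Markov's inequality gives $\operatorname{Prob}\{\|e_3\|>\tau\}\le Cm^{-b}$. Together with the bounds on $e_1$ and $e_2$, this proves (ii).

Corollary 2 follows by taking $r=1$. For (4), use $\Phi_m\le(\kappa^2/\sigma^2)\log m\sum_I\min(\beta_I^2,\sigma^2/m)$. Dominated convergence gives $\Phi_m\to0$, and $\Phi_m\ge\tau_m^2$ for large $m$ if $\beta\ne0$. The characterization of the rate follows from $\tau_{m+1}/\tau_m\to1$ and

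$$\tau_m^2\,\#\{I:|\beta_I|>\tau_m\}\le\Phi_m=\int_0^{\tau_m}2\eta\,\#\{I:|\beta_I|>\eta\}\,d\eta.\tag{10}$$

It remains to prove the lemmas. When a cell $I$ is fixed, we often omit its index and use $\pm$ for its children. We put $d=c_+-c_-$ and $\hat d=\hat c_+-\hat c_-$.

**Proof of Lemma 2.** Let $I\in S$ be active, and write $T_\tau(\hat\beta)=\lambda\hat\beta$ with $0\le\lambda\le1$. Then $T_\tau(\hat\beta)\hat\psi=\lambda\hat d\,(\chi_{I^+}-\hat q\chi_I)$. The term of $e_2$ indexed by $I$ is therefore

$$u_I\psi_I+v_I\beta_I\frac{\chi_I}{\rho_I},\qquad u_I=\lambda\sqrt w\,\hat d-T_\tau(\beta),\quad v_I=\frac{\lambda\hat d\,(q-\hat q)\rho_I}{\beta}.$$

For inactive $I$, the same representation holds with $u_I=-T_\tau(\beta)$ and $v_I=0$. Orthonormality and Lemma 1 give

$$\|e_2\|^2\le2\sum_{I\in S}u_I^2+8M^2\sum_{I\in S}v_I^2.\tag{11}$$

Put $A=\sqrt w\,|\hat d-d|$ and $B=\rho_I|\hat q-q|/\sqrt w$ if $I$ is active, and $A=B=0$ otherwise. Since $T_\tau$ is 1-Lipschitz,

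$$|u_I|\le A+2|\hat\beta_I-\beta_I|,\qquad|v_I|\le B\,(1+A/|\beta_I|).\tag{12}$$

On $S$, both $\beta_I^2$ and $w\ge\beta_I^2/(4M^2)$ are at least $c/m$. For active $I$ we have $E(A^2\mid n_+,n_-)\le Vw(1/n_++1/n_-)$. By (5), this conditional expectation has second moment at most $C/m^2$.

Given $n_I=n\ge1$, the binomial fourth moment satisfies $E(\hat q-q)^4\le3q^2(1-q)^2n^{-2}+q(1-q)n^{-3}$. Since $q(1-q)=w/\rho_I$, (5) gives

$$EB^4\le C(m^{-2}+m^{-3}w^{-1})\le Cm^{-2}.$$

The variable $B$ depends only on the counts, so $E(A^2B^2)\le Cm^{-2}$ by Cauchy–Schwarz. Also $E(\hat\beta_I-\beta_I)^2\le C/m$ by (2). Thus (12) gives $E(u_I^2+v_I^2)\le C/m$, and (11) proves the first assertion.

For the second, let $t=C_2\sqrt{\log m/m}$, with $C_2=C_2(b,M,\sigma)$ large. On $S$ we have $\rho_\pm\ge\tau^2/(1024M^2)$. We may therefore choose $\kappa_0$ so that $t\le\tau$ and $t\le\frac12\sqrt{\rho_\pm}$. Apply Bernstein's inequality, the conditional sub-Gaussian bound, and (2), with a union bound over the at most $Cm$ cells of $S$. With probability at least $1-Cm^{-b}$, all these cells satisfy

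$$|\hat\rho_\pm-\rho_\pm|\le t\sqrt{\rho_\pm},\qquad\sqrt{\hat w}\,|\hat d-d|\le t,\qquad|\hat\beta_I-\beta_I|\le t.$$

On this event $\hat\rho_\pm\ge\rho_\pm/2$, so $\hat w\ge w/2$ and $A\le\sqrt2\,t$. The identity

$$\hat\rho_I(\hat q-q)=(1-q)(\hat\rho_+-\rho_+)-q(\hat\rho_--\rho_-)$$

gives $B\le4t$, because $(1-q)\sqrt{\rho_+}$ and $q\sqrt{\rho_-}$ are at most $\sqrt w$. Now (11) and (12) complete the proof. ∎

**Proof of Lemma 3.** Let $I_1\supset I_2\supset\cdots$ be the active cells containing a point $x$, and let $J_k$ be the child of $I_k$ containing $x$. Then

$$\hat\psi_{I_k}(x)^2=\frac{1-n_{J_k}/n_{I_k}}{\hat\rho_{J_k}},\qquad\sum_k\Big(1-\frac{n_{J_k}}{n_{I_k}}\Big)\le\sum_k\log\frac{n_{I_k}}{n_{J_k}}\le\log m.$$

By Cauchy–Schwarz, $e_3(x)^2\le\log m\sum_{k:\,I_k\notin S}T_\tau(\hat\beta_{I_k})^2/\hat\rho_{J_k}$. Integration against $\rho_X$ gives $\|e_3\|^2\le\Gamma\log m$.

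We next show that the weights $W_I$ can be removed by adding one observation. Write $E'$ for expectation with $m+1$ observations. Suppose that $F(k,l)\ge0$ vanishes when $kl=0$ and that $F(k,l)\le2\min\{F(k+1,l),F(k,l+1)\}$. Then

$$E\big(W_IF(n_+,n_-)\big)\le10\,E'F(n_+,n_-).\tag{13}$$

Indeed, $EF\le2E'F$. Moreover, the multinomial formula gives

$$E\Big(\frac{m\rho_+}{n_+}F\Big)\le2E\Big(\frac{(m+1)\rho_+}{n_++1}F\Big)=2E'\big(F(n_+-1,n_-);\,n_+\ge1\big)\le4E'F,$$

and likewise for the other child.

For active $I$, let $\tilde d$ be $\hat d$ computed with $f_\rho(x_i)$ in place of $y_i$. Then $\hat\beta_I=U_1+U_2+U_3$, where

$$U_1=\sqrt{\hat w}\,d,\qquad U_2=\sqrt{\hat w}\,(\tilde d-d),\qquad U_3=\sqrt{\hat w}\,(\hat d-\tilde d).$$

Consequently

$$|T_\tau(\hat\beta_I)|\le(|U_1|-\delta\tau)_++(|U_2|-\delta\tau)_++(|U_3|-(1-2\delta)\tau)_+ .$$

We bound the three resulting contributions to $E\Gamma$.

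*The term $U_1$.* Let $I\notin S$ and $d\ne0$. Let $J$ be a child of smallest mass, and put $k_0=m\delta^2\tau^2/d^2$. Since $\rho_Jd^2\le2\beta_I^2$, we have $m\rho_J\le k_0/8$. Since $\hat w\le n_J/m$,

$$(|U_1|-\delta\tau)_+^2\le\frac{d^2}m\,n_J\,1\{n_J>k_0\}.$$

Using $Ee^{n_J}\le e^{(e-1)m\rho_J}$, we get

$$E'(n_J;\,n_J>k_0)=(m+1)\rho_J\operatorname{Prob}\{n_J>k_0-1\}\le(m+1)\rho_J\,e^{1-3k_0/4}.$$

As $|d|\le2M$, we have $k_0\ge2\alpha\log m$. By (13), the cell contributes at most $C\beta_I^2m^{-\alpha}$. The sum over $I\notin S$ is at most $Cm^{-\alpha}\Phi_m$.

*The term $U_2$.* Condition on which observations fall in each child. Then $Z=\sqrt m\,U_2=\sum a_i\xi_i$, where $\sum a_i^2=1$ and the $\xi_i$ are independent, centered, and each range over an interval of length $2M$. If $\omega_J$ denotes the variance of $f_\rho$ under $\rho_X(\cdot\mid J)$, then

$$\operatorname{Var}Z=\frac{n_-\omega_++n_+\omega_-}{n_++n_-}=:F_I(n_+,n_-).$$

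Extended by zero to inactive configurations, $F_I$ satisfies the hypotheses of (13).

We need a tail bound that retains this variance as a factor. The numbers $\phi_i=Ee^{\lambda a_i\xi_i}$ satisfy $1\le\phi_i\le e^{\lambda^2a_i^2M^2/2}$ and $\phi_i-1\le\frac12\lambda^2a_i^2e^{2M|\lambda|}E\xi_i^2$. Since $\prod\phi_i-1\le(\prod\phi_i)\sum(\phi_i-1)$, for $\lambda>0$ we have

$$E\cosh\lambda Z-1\le\tfrac12\lambda^2e^{2M\lambda+\lambda^2M^2/2}\operatorname{Var}Z.$$

Also $(|z|-t)_+^2\le2\lambda^{-2}e^{-\lambda t}(\cosh\lambda z-1)$, because $u^2\le2(\cosh u-1)$ and $e^{-u}(\cosh u-1)$ increases for $u\ge0$. Taking $\lambda=t/(2M^2)$ gives

$$E(|Z|-t)_+^2\le e^{1-t^2/(8M^2)}\operatorname{Var}Z.$$

With $t=\sqrt m\,\delta\tau$, (13) shows that the total contribution of $U_2$ is at most $Cm^{-1-\alpha}\sum_IE'F_I$.

To bound this sum, consider a cell $J\ne X$ of positive mass with parent $P$, and put $\pi_J=E'(1-n_J/n_P;\,n_J\ge1)$. Parseval's identity gives $\rho_J\omega_J=\sum_{K\subset J}\beta_K^2$. Hence

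$$\sum_IE'F_I=\sum_J\omega_J\pi_J=\sum_K\beta_K^2\sum_{J\supset K,\ J\ne X}\frac{\pi_J}{\rho_J}.\tag{14}$$

Let $N=m+1$ and $\vartheta=1-\rho_J/\rho_P$. Conditioning on $n_P$ gives $\pi_J\le\vartheta$. Bounding the indicator of $n_J\ge1$ by $n_J$ also gives

$$\pi_J\le\vartheta(1-\vartheta)E'(n_P-1)_+\le\vartheta(1-\vartheta)\min(N\rho_P,N^2\rho_P^2).$$

Therefore

$$\frac{\pi_J}{\rho_J}\le\min\Big\{\frac1{\rho_J}-\frac1{\rho_P},\ N,\ N^2(\rho_P-\rho_J)\Big\}.$$

Along the path from the root to $K$, use the first bound while $\rho_J\ge1/N$, the second at the first cell of smaller mass, and the third afterwards. The first and third groups telescope. The inner sum in (14) is thus at most $3\min(1/\rho_K,N)$. Since $\beta_K^2\le M^2\rho_K$,

$$\sum_IE'F_I\le3\sum_K\min(M^2,N\beta_K^2)\le Cm\Phi_m.$$

The contribution of $U_2$ is therefore at most $Cm^{-\alpha}\Phi_m$.

*The term $U_3$.* Given all the $x_i$, the variable $Z=\sqrt m\,U_3$ is sub-Gaussian with variance proxy $\sigma^2$. Integrating its tail gives $E(|Z|-t)_+^2\le4\sigma^2e^{-t^2/(2\sigma^2)}$. With $m+1$ observations there are at most $m$ active cells, so (13) gives $\sum_IEW_I\le10m$. The contribution of $U_3$ is at most $Cm^{-\alpha'}$. ∎

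## 5. Proof of Theorem 4

By (10), $\Phi_m\le\frac2{2-p}R^p\tau_m^{2-p}$ on $\Theta_p(R)$. For any $\kappa^2>(2-p)\sigma^2$, we may apply (3) with some $r>1-p/2$. Letting first $m\to\infty$ and then $\kappa^2\downarrow(2-p)\sigma^2$ gives the upper bound for $\mathcal R_m(\Theta_p(R))$.

For the lower bound, take marginal $\mu$ and $N(0,\sigma^2)$ noise. We use the familiar prior with one spike in each of several blocks. Choose a level with $K$ cells, where $m/\log^3m\le K<2m/\log^3m$. Form $N$ disjoint blocks of $L=\lfloor K/N\rfloor$ cells each, with $L\to\infty$. Fix $0<\epsilon<1$ and heights

$$0\le t_k\le t:=(1-\epsilon)\sigma\sqrt{2\log L/m},\qquad k=1,\dots,N.$$

Let $f=\sum_kt_k\psi^\mu_{I_k}$, where the $I_k$ are independent and uniform in their blocks. Since $|f|\le t\sqrt K\to0$, condition (1) holds for large $m$.

By Bernstein's inequality, with probability tending to one all $K$ cells satisfy $Kn_I\le(1+\epsilon)m$. Condition on such a design. The posterior distribution factors over the blocks. In block $k$, let $\ell_I$ be the likelihood ratio of a spike at $I$ against no spike, and let $\bar\ell$ be the average of the $\ell_I$. The posterior probability of the true cell is $\ell_{I_k}/(L\bar\ell)$.

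Given $I_k$, the variable $\log\ell_{I_k}$ is $N(v/2,v)$, where

$$v=t_k^2Kn_{I_k}/\sigma^2\le2(1-\epsilon)\log L.$$

By Chebyshev's inequality, $\ell_{I_k}\le L^{1-\epsilon/2}$ with probability $1-o(1)$. Since $\bar\ell$ is the likelihood ratio of the mixture, $\operatorname{Prob}\{\bar\ell\le L^{-\epsilon/4}\}\le L^{-\epsilon/4}$ under that mixture. Hence the true cell has posterior probability at most $L^{-\epsilon/4}$ with probability $1-o(1)$, uniformly in $k$. The posterior mean then misses almost all of the coefficient $t_k$. The Bayes risk is therefore at least

$$(1-o(1))\sum_{k\le N}t_k^2.\tag{15}$$

Take $N=\lceil m^{p/2}\rceil$ and $t_k=\min(t,Rk^{-1/p})$. The prior is supported on $\Theta_p(R)$, and $\log L\sim(1-p/2)\log m$. Comparison with an integral gives

$$\sum_{k\le N}t_k^2=\frac2{2-p}R^pt^{2-p}+O(t^2+N^{1-2/p}),$$

and the remainder is $o(t^{2-p})$. Letting $\epsilon\downarrow0$ gives the lower bound for $\mathcal R_m(\Theta_p(R),\mu)$, which is at most $\mathcal R_m(\Theta_p(R))$.

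For the last assertion, take $N=\lceil\log m\rceil$ and $t_k=t$. Then (15) equals $(2(1-\epsilon)^2-o(1))N\sigma^2\log m/m$, while the second factor in (4) is at most $(N+1)\sigma^2/m$. ∎

## 6. Universal Consistency under Tree Completion

We return to the estimator of Binev et al. (2005), on the dyadic intervals of $[0,1)$ and with $|y|\le1$. We allow any depth limit $j_m\to\infty$, including $j_m=\infty$. Select the cells of level below $j_m$ with $|\hat\beta_I|\ge\tau_m$, and add their ancestors to obtain a tree $\hat{\mathcal T}$. Let $g_{\mathbf z}=\hat c_J$ on each outer leaf $J$ of this tree, and $g_{\mathbf z}=\hat c_X$ if the tree is empty.

Binev et al. prove universal consistency after either raising the threshold to $\log m/\sqrt m$ or imposing $\gamma>1/2$, which restricts the constant in their logarithmic depth limit. The next theorem shows that neither change is needed here. It also shows that no depth limit gives both universal consistency and a polynomial rate throughout $\mathcal B^s$. This contrasts with white noise, where adding ancestors can enlarge the set of functions on which a given rate holds (Autin, 2008).

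**Theorem 5.** *In this setting, let $\kappa$ exceed a sufficiently large absolute constant.*

*(i) $E\|f_\rho-g_{\mathbf z}\|^2\to0$ for every $\rho$ with $|y|\le1$ if and only if $j_m=O(\log m)$.*

*(ii) There is such a $\rho$, with $f_\rho\in\mathcal B^s$ for all $s>0$, for which $j_m=O(\log m)$ implies $m^\epsilon E\|f_\rho-g_{\mathbf z}\|^2\to\infty$ for every $\epsilon>0$.*

**Proof.** Suppose first that $j_m=O(\log m)$. Apply Lemma 3 with threshold $\tau_m/2$ and $\delta=1/4$, so that $S=\{I:|\beta_I|>\tau_m/32\}$. The probability that a cell outside $S$ is selected is at most $4\tau_m^{-2}E\Gamma$. This tends to zero for large $\kappa$. As the loss is bounded, we may disregard that event.

All leaves then belong to a deterministic family of at most $2j_m\#S+1$ cells. By (9) and $\Phi_m\to0$, this number is $o(m)$. By (5), the expected squared error of the averages on the leaves tends to zero. The remaining error is $\sum_{I\notin\hat{\mathcal T}}\beta_I^2$. By (2), each fixed cell with $\beta_I\ne0$ is selected with probability tending to one. Dominated convergence now proves consistency.

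Suppose next that $\limsup j_m/\log m=\infty$. We construct $\rho_X$ in stages. Stage $k\ge1$ starts from finitely many disjoint *open cells* of equal mass, on which the measure is still to be specified. Initially the only open cell is $X$.

Put $\epsilon_k=2^{-k-1}$. For a large $m=m_k>m_{k-1}$, let $L=\lceil32\kappa^2\epsilon_k^{-1}\log m\rceil$. Bisect the open cells, dividing mass equally, until every piece has mass in $(L/(2m),L/m]$. In each piece $Q_0$, form the chain $Q_0\supset Q_1\supset\dots\supset Q_L$ of successive left halves. Call $Q_L$ the *tip* and the cells $Q_i\setminus Q_{i+1}$ the *teeth*.

Give the tip a fraction $\epsilon_k$ of the mass of $Q_0$, spread uniformly. Divide the rest equally among the teeth, which become the open cells of the next stage. The tips have level at most $C_k\log m$, with $C_k$ independent of $m$. We can therefore choose $m_k$ so that this level is below $j_{m_k}$.

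These assignments are consistent, and the largest mass at level $j$ tends to zero as $j\to\infty$. They therefore define a non-atomic probability measure. Let $f_\rho=\pm1/2$ on the two halves of every tip and $f_\rho=0$ elsewhere. Let $y\in\{-1,1\}$ have conditional mean $f_\rho$.

Fix $m=m_k$. Each tip of stage $k$ has mass at least $16\tau_m^2$, so its coefficient is at least $2\tau_m$ in modulus. By (2), it is selected with probability $1-o(1)$, uniformly over the tips. Each tooth of stage $k$ has mass in $[1/(4m),1/m]$, so it contains exactly one observation with probability at least $1/(4e)$.

Suppose that a tooth contains exactly one observation and that its tip is selected. The parent of the tooth then lies in $\hat{\mathcal T}$, while no cell contained in the tooth is active. The tooth is thus a leaf, on which $|g_{\mathbf z}|=1$ and $|g_{\mathbf z}-f_\rho|\ge1/2$. The teeth of stage $k$ have total mass at least $1/2$. Hence

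$$E\|f_\rho-g_{\mathbf z}\|^2\ge\frac1{32e}-o(1)$$

along the sequence $m_k$, which proves (i).

For (ii), give $J_n=[2^{-n},2^{-n+1})$, $n\ge1$, the mass $ce^{-\sqrt n}$, spread uniformly, with $c$ the normalizing constant. Let $y=f_\rho(x)=\pm1$ on the two halves of each $J_n$. The only nonzero coefficients are those of the $J_n$, and $\beta_{J_n}^2=ce^{-\sqrt n}$. The smallest tree containing the coefficients of size at least $\eta$ has $O(\log^2(1/\eta))$ nodes as $\eta\to0$. Thus $f_\rho\in\mathcal B^s$ for every $s$. But $g_{\mathbf z}$ is constant on $J_{j_m}$, so its squared error is at least $ce^{-\sqrt{j_m}}\ge ce^{-C\sqrt{\log m}}$. ∎

By Corollary 2, the estimator $f_{\mathbf z}$ is consistent in the first example and has risk $O(\log^3m/m)$ in the second.
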